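# A Short Proof of a Turnpike Theorem for Optimal Control Problems with Probabilistic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gugat, Heitsch and Henrion proved a turnpike theorem for linear time-discrete systems with log-concave noise and a joint probabilistic constraint. It bounds, independently of the horizon, the distance of the optimal expected states and controls from those of a penalized problem with free endpoints. Their proof needs a probability level that is a geometrically decaying fraction of the maximal probability, bounded expected states for the free problem and for the probability maximizers, and a uniform lower bound for a conditional probability at the last step. We give a short proof under somewhat weaker assumptions. It consists of three estimates for a single number, the cost of imposing the boundary conditions. For Gaussian noise and a bounded admissible set, the assumption on the maximizers can be dropped.

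*Keywords:* Turnpike property, probabilistic constraints, chance constraints, log-concavity, terminal constraint.

*2020 Mathematics Subject Classification:* 90C15, 90C25.

## 1. Introduction

A turnpike theorem says that, over a long horizon, optimal trajectories spend most of the time near a reference trajectory. The notion comes from mathematical economics [3], and a survey of its role in optimal control is given in [4]. Estimates of integral type based on strong convexity can be found in [6]. For stochastic versions of the property, see [9].

Gugat, Heitsch and Henrion [7] extended the theory to problems in which the whole random trajectory has to stay in a convex set with a prescribed probability. Their main result is [7, Theorem 3.8], and we know of no other proof of it. The argument has three parts. First, a penalty weight that reproduces the constrained solution is found by following the penalized solutions as the weight varies, with the help of compactness lemmas and subdifferential calculus. Second, the penalized problem is compared with its free-endpoint version. Third, the weight is bounded by passing to the dual problem.

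Our proof is organized around the difference $\Delta$ between the optimal values of the Lagrangian with and without boundary conditions. Let $\mu$ be the multiplier of the probabilistic constraint, $T$ the horizon, and $d$ the difference of the two optimal expected trajectories. Under assumptions (A1)–(A3) below, three test trajectories give

$$\Delta\le K+k\mu,\qquad \Delta\ge (c\mu-M)T,\qquad \Delta\ge\tfrac12\|d\|^2,$$

with constants independent of $T$. The first two inequalities are compatible for large $T$ only if $\mu$ stays bounded. Then $\Delta$ is bounded, and so is $d$.

The passage to expected states, the use of strong convexity and the endpoint correction behind the first inequality come from [7]. So does the idea that a margin of order $T$ in the logarithm of the probability controls the multiplier. The simplification is that the endpoint estimate also bounds the multiplier, so that no dual problem is needed, and that the multiplier itself comes from one elementary convexity inequality. Apart from basic analysis, we use only Prékopa's theorem. As a by-product, the trajectory providing the margin need not satisfy the boundary conditions.

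One boundedness hypothesis in [7] can be read in two ways. We take it in the sense in which the proof in [7] uses it, as a bound for the probability maximizers. Section 3.3 treats the other reading, for which one borderline case remains open.

Section 2 sets up the problem. Section 3 contains the proof and a discussion of the assumptions, and Section 4 concludes.

## 2. The time-discrete control problem

Let $A,B\in\mathbb R^{n\times n}$, with $B$ invertible. Starting from $l_0\in\mathbb R^n$, deterministic controls $x_t\in\mathbb R^n$ generate the states

$$l_t=Al_{t-1}+Bx_t+\xi_t,\qquad t=1,\dots,T. \tag{1}$$

The random vectors $\xi_t$ have a common mean $E$, and $(\xi_1,\dots,\xi_T)$ has a log-concave density for every $T$. They need not be independent. We fix a closed convex set $F\subset\mathbb R^n$, a weight $\gamma>0$, and a pair $(l^{(\delta)},x^{(\delta)})$ with $l^{(\delta)}=Al^{(\delta)}+Bx^{(\delta)}+E$. Vector norms are Euclidean and matrix norms are spectral. Put

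$$J_T(x)=\sum_{t=0}^T\|\mathbb El_t-l^{(\delta)}\|^2+\gamma\sum_{t=1}^T\|B(x_t-x^{(\delta)})\|^2,$$

$$\varphi_T(x)=\mathbb P(l_t\in F\text{ for }t=1,\dots,T).$$

For a level $p_T\in(0,1)$, the problem of interest is

$$\mathbf P(T,l_0):\qquad \min_x J_T(x)\quad\text{subject to}\quad \mathbb El_T=l^{(\delta)},\quad \varphi_T(x)\ge p_T .$$

As in [7], we assume throughout the Slater condition: for each $T$, some control satisfies $\mathbb El_T=l^{(\delta)}$ and $\varphi_T>p_T$.

We use the centered expected states $y_t=\mathbb El_t-l^{(\delta)}$ as variables and mostly suppress the dependence on $T$. Taking expectations in (1) gives

$$B(x_t-x^{(\delta)})=y_t-Ay_{t-1}. \tag{2}$$

Thus pairs of an initial state and a control correspond bijectively to *trajectories* $y=(y_0,\dots,y_T)\in Y:=(\mathbb R^n)^{T+1}$. The boundary conditions define the affine subspace

$$Y_0=\{y\in Y:\ y_0=a,\ y_T=0\},\qquad a:=l_0-l^{(\delta)}.$$

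The fluctuations $w_t=l_t-\mathbb El_t$ satisfy $w_0=0$ and $w_t=Aw_{t-1}+\xi_t-E$, so they do not depend on $y$. The cost and the probability become

$$J(y)=\sum_{t=0}^T\|y_t\|^2+\gamma\sum_{t=1}^T\|y_t-Ay_{t-1}\|^2,$$

$$\Phi(y)=\mathbb P\big(l^{(\delta)}+y_t+w_t\in F\text{ for }t=1,\dots,T\big).$$

The function $J$ is a positive definite quadratic form, and

$$\max_t\|y_t\|\le\rho\quad\Longrightarrow\quad J(y)\le\big(2+\gamma(1+\|A\|)^2\big)\rho^2\,T. \tag{3}$$

With $h=\ln p_T-\ln\Phi$, which takes values in $[\ln p_T,\infty]$, problem $\mathbf P(T,l_0)$ is to minimize $J$ over $\{y\in Y_0: h(y)\le0\}$.

**Lemma 2.1.** *The function $\Phi$ is continuous and $h$ is convex.*

*Proof.* The vector $w=(w_1,\dots,w_T)$ is an invertible affine image of $(\xi_1,\dots,\xi_T)$, so it has a log-concave density $f$. Write $y'=(y_1,\dots,y_T)$, and let $D$ be the product of $T$ copies of $F-l^{(\delta)}$. Then

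$$\Phi(y)=\int \mathbf 1_D(v)\,f(v-y')\,dv. \tag{4}$$

Continuity follows from the continuity of translations in $L^1$. Prékopa's theorem [8] states that integrating a log-concave function over some of its variables gives a log-concave function of the others. The integrand in (4) is log-concave in $(v,y)$, so $\Phi$ is log-concave. □

## 3. Turnpike estimates for the expected states and the controls

### 3.1. The problems with a probabilistic penalty

For $\lambda\in(0,1]$, consider

$$\mathbf Q(T,l_0,\lambda):\qquad\min_x\ \lambda J_T(x)-(1-\lambda)\ln\varphi_T(x)\quad\text{subject to}\quad\mathbb El_T=l^{(\delta)} .$$

Terms with coefficient zero are always omitted. We call $\lambda_T\in(0,1]$ a *matching weight* if the optimal control $x$ of $\mathbf P(T,l_0)$ solves $\mathbf Q(T,l_0,\lambda_T)$, and if $\lambda_T=1$ or $\varphi_T(x)=p_T$. The weight constructed in [7, Theorem 3.5] has these properties, and our results hold for any such choice.

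The turnpike is the solution of problem $\hat{\mathbf Q}(T)$, obtained from $\mathbf Q(T,l_0,\lambda_T)$ by making the initial state a variable and deleting the terminal constraint.

Set

$$\mu=\frac{1-\lambda_T}{\lambda_T},\qquad G=J+\mu h .$$

Up to a positive factor and an additive constant, $G$ is the objective of both penalized problems. Let $\alpha$ denote the optimal trajectory of $\mathbf P(T,l_0)$ and $\hat\alpha$ that of $\hat{\mathbf Q}(T)$. The definitions then read

$$J(\alpha)=G(\alpha)=\min_{Y_0}G,\qquad G(\hat\alpha)=\min_YG. \tag{5}$$

The next lemma only serves to show that these objects exist. It is a case of the Kuhn–Tucker theorem. The proof is the classical comparison of a feasible and an infeasible point; see [1] for related bounds.

**Lemma 3.1.** *Problem $\mathbf P(T,l_0)$ has a unique solution and admits a matching weight. For any such weight, $\hat{\mathbf Q}(T)$ has a unique solution.*

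*Proof.* The feasible set of $\mathbf P(T,l_0)$ is nonempty, closed and convex, so $J$ has a unique minimizer $\alpha$ on it. By optimality and the Slater condition,

$$\mu:=\inf\Big\{\frac{J(s)-J(\alpha)}{|h(s)|}:\ s\in Y_0,\ h(s)<0\Big\}$$

lies in $[0,\infty)$. We claim that

$$J(\alpha)\le J(y)+\mu h(y)\qquad\text{for all }y\in Y_0\text{ with }h(y)<\infty. \tag{6}$$

This is immediate if $h(y)\le0$. If $h(y)>0$, take $s\in Y_0$ with $h(s)<0$. The convex combination of $y$ and $s$ with weights proportional to $|h(s)|$ and $h(y)$ is feasible. Optimality of $\alpha$ and convexity of $J$ therefore give

$$J(\alpha)\le J(y)+h(y)\,\frac{J(s)-J(\alpha)}{|h(s)|}.$$

Taking the infimum over $s$ proves (6).

For $y=\alpha$, inequality (6) yields $\mu h(\alpha)=0$. Since $h$ is finite near $\alpha$, it also shows that $\alpha$ is a local, hence global, minimizer of the convex function $J+\mu h$ on $Y_0$. Thus $1/(1+\mu)$ is a matching weight.

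Finally, for any matching weight, $G$ is lower semicontinuous, finite at $\alpha$, strictly convex where finite, and bounded below by $J+\mu\ln p_T$. So it has a unique minimizer on $Y$. □

### 3.2. The turnpike theorem

Fix a matching weight for each $T$. From now on, $(l_t,x_t)$ and $(\hat l_t,\hat x_t)$ are the optimal states and controls of $\mathbf P(T,l_0)$ and $\hat{\mathbf Q}(T)$. All constants in the following assumptions are independent of $T$.

**(A1)** There is $R$ such that $\|\mathbb E\hat l_1\|\le R$ and $\|\mathbb E\hat l_{T-1}\|\le R$ for all $T\ge2$.

**(A2)** There is $\kappa\in(0,1]$ such that, for all $T\ge2$,

$$\mathbb P\big(\hat l_T-\mathbb E\hat l_T+l^{(\delta)}\in F\ \big|\ \hat l_1,\dots,\hat l_{T-1}\in F\big)\ge\kappa .$$

**(A3)** There are $c,M>0$ such that, for every $T$, some $z\in Y$ satisfies $J(z)\le MT$ and $\Phi(z)\ge e^{cT}p_T$.

Assumption (A1) is part of [7, (38)], and (A2) is [7, (39)]. Let $p_{\max}(T)=\sup_{Y_0}\Phi$. In place of (A3), the proof in [7] uses its conditions (48) and (49) in the following form.

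**(A3′)** We have $p_T=\zeta^Tp_{\max}(T)$ with $\zeta\in(0,1)$, and $p_{\max}(T)$ is attained by a control whose expected states are bounded uniformly in $t$ and $T$.

This implies (A3): take the maximizing trajectory for $z$, put $c=|\ln\zeta|$, and apply (3).

We now estimate the cost of the boundary conditions,

$$\Delta:=G(\alpha)-G(\hat\alpha).$$

Write $r=R+\|l^{(\delta)}\|$ and

$$k=|\ln\kappa|,\qquad K=\|a\|^2+\gamma(r+\|Aa\|)^2+\gamma\|A\|^2r^2 .$$

**Lemma 3.2.** *Under (A1)–(A3), for every $T\ge2$,*

$$\text{(i)}\ \ \Delta\le K+k\mu,\qquad\text{(ii)}\ \ \Delta\ge(c\mu-M)T,\qquad\text{(iii)}\ \ \Delta\ge\tfrac12J(\alpha-\hat\alpha).$$

*Proof.* Each estimate comes from inserting one trajectory into (5).

(i) Take $u=(a,\hat\alpha_1,\dots,\hat\alpha_{T-1},0)\in Y_0$. Only the terms of $J$ involving an endpoint differ between $u$ and $\hat\alpha$, so (A1) gives

$$J(u)-J(\hat\alpha)\le\|a\|^2+\gamma\|\hat\alpha_1-Aa\|^2+\gamma\|A\hat\alpha_{T-1}\|^2\le K .$$

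The random states belonging to $u$ at times $1,\dots,T$ are $\hat l_1,\dots,\hat l_{T-1}$ and $\hat l_T-\mathbb E\hat l_T+l^{(\delta)}$. By (A2),

$$\Phi(u)\ge\kappa\,\mathbb P(\hat l_1,\dots,\hat l_{T-1}\in F)\ge\kappa\,\Phi(\hat\alpha),$$

so $h(u)\le h(\hat\alpha)+k$. Hence $G(\alpha)\le G(u)\le G(\hat\alpha)+K+k\mu$.

(ii) Take $z$ from (A3). Then $h(z)\le-cT$, so $G(\hat\alpha)\le G(z)\le(M-c\mu)T$. On the other hand, $G(\alpha)=J(\alpha)\ge0$.

(iii) Take the midpoint of $\alpha$ and $\hat\alpha$. The parallelogram law for $J$ and the convexity of $h$ give

$$G(\hat\alpha)\le G\Big(\frac{\alpha+\hat\alpha}2\Big)\le\frac{G(\alpha)+G(\hat\alpha)}2-\frac14J(\alpha-\hat\alpha).\qquad\square$$

The main result follows at once.

**Theorem 3.3.** *In the setting of Section 2, assume (A1), (A2), and either (A3) or (A3′). Then there is a constant $C$ such that, for all $T\in\mathbb N$,*

$$\sum_{t=0}^T\|\mathbb El_t-\mathbb E\hat l_t\|^2\le C,\qquad\sum_{t=1}^T\|x_t-\hat x_t\|^2\le C\,\|B^{-1}\|^2 . \tag{7}$$

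*Proof.* In either case (A3) holds. Let $T\ge\max\{2,2k/c\}$. By (i) and (ii),

$$\tfrac12cT\mu\le(cT-k)\mu\le MT+K\le(M+K)T,$$

so $\mu\le2(M+K)/c$. By (iii) and (i),

$$J(\alpha-\hat\alpha)\le2K+\frac{4k(M+K)}c .$$

Only finitely many horizons remain, so $C_0:=\sup_TJ(\alpha-\hat\alpha)$ is finite. By (2),

$$J(\alpha-\hat\alpha)=\sum_{t=0}^T\|\mathbb El_t-\mathbb E\hat l_t\|^2+\gamma\sum_{t=1}^T\|B(x_t-\hat x_t)\|^2 .$$

Thus (7) holds with $C=C_0\max\{1,1/\gamma\}$. □

With (A3′), this gives both estimates of [7, Theorem 3.8], where the bound for the controls carries an additional factor $2(1+\|A\|^2)$. We have not used that $A$ is symmetric or positive definite, that $F$ is bounded, or that the solution without the probabilistic constraint stays in $F$ with positive probability.

### 3.3. Remarks on the assumptions

The statement of [7, Lemma 3.7] does not name the control that generates the states in its bound (49). Its proof applies the bound to the probability maximizer, which is what (A3′) records. The discussion in [7, Section 3.4], however, describes (49) as a bound for the optimal states of $\mathbf P(T,l_0)$. The proof in [7] does not cover that reading. The flexibility of (A3) lets us cover it in the following cases.

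**Proposition 3.4.** *Let $p_T=\zeta^Tp_{\max}(T)$ with $\zeta\in(0,1)$. Each of the following conditions implies (A3), and hence, together with (A1) and (A2), the estimates (7).*

*(a) The set $F$ is bounded and $(\xi_1,\dots,\xi_T)$ is jointly Gaussian for every $T$.*

*(b) For some $\zeta'\in(\zeta,1)$, the optimal expected states of $\mathbf P(T,l_0)$ at the level $(\zeta')^Tp_{\max}(T)$ are bounded uniformly in $t$ and $T$.*

*Proof.* In case (b), let $z$ be the optimal trajectory at that level, put $c=\ln(\zeta'/\zeta)$, and use (3).

In case (a) we perform one mean-shift step [5], with the usual proof by Jensen's inequality that it does not decrease the probability (compare [2]). Choose $y$ with $\Phi(y)\ge\zeta^{T/2}p_{\max}(T)$. In the notation of (4), let $V=y'+w$, and let $\tilde{\mathbb E}$ denote expectation conditional on $V\in D$. Define $z$ by $z_0=0$ and $z'=\tilde{\mathbb E}V$. Since $D$ is closed and convex, $z'\in D$. So $J(z)\le MT$ by (3), with $M$ independent of $T$.

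Let $\Sigma$ be the covariance matrix of the centered Gaussian vector $w$, and put $q(v)=\frac12v^\top\Sigma^{-1}v$. By (4) and Jensen's inequality,

$$\frac{\Phi(z)}{\Phi(y)}=\tilde{\mathbb E}\,e^{q(V-y')-q(V-z')}\ge e^{\tilde{\mathbb E}[q(V-y')-q(V-z')]}=e^{q(z'-y')}\ge1 .$$

Thus $\Phi(z)\ge\zeta^{-T/2}p_T$, which is (A3) with $c=\frac12|\ln\zeta|$. □

In case (a), which includes the examples of [7], condition (49) is therefore unnecessary in either reading. The trajectory $z$ constructed there need not belong to $Y_0$.

For general log-concave noise, case (b) covers the second reading for every $\zeta$ at which the optimal expected states are bounded, except the largest such $\zeta$, if there is one. We do not decide this borderline case. It does not arise under (A3′).

## 4. Conclusion

Under (A1)–(A3), the turnpike estimates follow from comparing the fixed and the free problem at three trajectories: the free optimum with corrected endpoints, a trajectory of high probability and moderate cost, and the midpoint of the two optima. The first two bound the multiplier, and the third converts the resulting bound on the cost into a bound on states and controls. Assumptions (A1) and (A2) still refer to the solution of the free problem. Verifying them from the data is a separate question, which is partly addressed in [7, Proposition 3.9].
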